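\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ddom}{\mathcal{D}_N}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Sharp Uncertainty Relations for Long Discrete Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the spreads of a finite signal and of its Discrete Fourier Transform are
measured by variances for the cyclic distance, Heisenberg's inequality fails.
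Nam stated that it survives approximately for periodized samples of well
localized functions, and left open whether discrete Gaussians are nearly optimal
among all signals. We prove two relations that need no localization hypothesis.
First, for every length $N$ above an absolute constant, the relative loss in
Heisenberg's inequality for a signal of unit norm is at most $N$ times the sum of
the smallest squared moduli of the signal and of its transform. The coefficient
is best possible, and one zero in each domain restores the continuous bound
exactly. For unit-norm functions localized with constant $\epsilon$ and even $N$,
this replaces Nam's error $\sqrt\epsilon$ by $O(\epsilon^2N^{-3/2})$, which is
the optimal order. Second, we find the least frequency variance compatible with a
given time variance, including the leading term of its exponentially small
deviation from the Heisenberg value, whenever the prescribed width is large
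compared with the sampling step and small compared with the period. In that range
discrete Gaussians attain this leading term, and every nearly optimal signal is
close to one of them.
\end{abstract}

\section{Introduction}

The resolution of a windowed Fourier analysis is decided by how well its window
is concentrated in time and in frequency. For functions on the real line the best
possible compromise is known. Write
\[
 \hat f(\xi):=\int_\RR f(t)e^{-2\pi i\xi t}\,dt,\qquad
 v_f:=\min_{a\in\RR}\frac1{\norm f_2^2}\int_\RR (t-a)^2|f(t)|^2\,dt .
\]

\begin{thm}[Heisenberg--Pauli--Weyl, see \cite{FS}]\label{thm:hpw}
Every nonzero $f\in L_2(\RR)$ satisfies $4\pi\sqrt{v_fv_{\hat f}}\ge1$. The
extremal functions are the multiples of
$e^{2\pi ib(t-a)}e^{-\pi(t-a)^2/c}$ with $a,b\in\RR$ and $c>0$.
\end{thm}

A window used in a computation, however, is a vector $\x\in\CC^N$, and its
spectrum is its Discrete Fourier Transform (DFT). Variances still make sense, but
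their product vanishes for a single pulse. Nam \cite{Nam} therefore restricted
attention to \emph{admissible} signals, which are obtained by periodizing and
sampling functions with small tails in both domains. The main theorem of
\cite{Nam} asserts that these obey Theorem~\ref{thm:hpw} up to a factor
$1-\sqrt\epsilon$, where $\epsilon$ measures the tails. Two questions remain.
What takes the place of Theorem~\ref{thm:hpw} for an arbitrary signal? And can
some signal outside the admissible class do better than a discrete Gaussian? The
second is posed as an open problem in \cite{Nam}.

Theorem~\ref{thm:floor} answers the first question for all sufficiently large
$N$: the loss is controlled by the smallest entry of $\x$ and the smallest entry
of $\hat\x$. Corollary~\ref{cor:adm} deduces the optimal order of the error for
admissible signals. Theorem~\ref{thm:curve} answers the second question for
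widths that are large compared with the sampling step and small compared with the
period. In that range the discrete Gaussians are optimal even in the leading term
of the exponentially small amount by which the continuous bound can be undercut.

\section{Earlier Uncertainty Relations}

\subsection{Functions on the Circle}

For a smooth $T$-periodic function of unit norm, with the variance defined by arc
length and attained at the center $a$, integration by parts gives
\begin{equation}\label{eq:judge}
 4\pi\sqrt{v_fv_{\hat f}}\ \ge\ 1-T\,|f(a+T/2)|^2 .
\end{equation}
This relation goes back to the work of Judge and Lewis on angle and angular
momentum \cite{Judge,JL}; see the survey \cite{Dodonov}. It is the model for
Theorem~\ref{thm:floor}. Its proof does not carry over to the DFT, where both
variables are discrete and there is no product rule.

Busch, Kiukas and Werner \cite{BKW} describe the optimal trade-off on the circle
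through ground states of a weighted sum of the two second moments, and explain
how a spectral gap yields stability. We use both ideas. For the angular spread,
optimal sequences were studied by Parhizkar, Barbotin and Vetterli \cite{PBV}.

\subsection{Finite Signals}

The support inequalities of Donoho and Stark \cite{DS} and of Tao \cite{Tao} do
not involve distances. Massar and Spindel \cite{MS} proved a relation for all of
$\CC^N$ in which spread is measured by chords of the circle; see also \cite{FB}.
Chordal and arc-length variances of a balanced Gaussian already differ by a
relative amount of order $1/N$, which is far larger than the effects studied
here.

Cotfas and Dragoman \cite{CD} studied discrete Gaussians as approximate minimum
uncertainty states. Somma \cite{Somma} showed that sampled Hermite functions of
low order are approximate eigenvectors, with error $e^{-\Omega(N)}$, of the
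discrete harmonic oscillator. That operator is, up to normalization, the case
$a=b=0$, $c=1$ of the operator $K$ below, whose lowest eigenvalue we need for all
centers and scales and with its exact leading correction. Thakuria, Liu,
Vitagliano and Szyma\'nski \cite{TLVS} study the non-cyclic variances of a DFT
pair, and compute their minimal sum separately in each dimension. The work
closest to ours is \cite{Nam}, which we recall in the next section.

\section{From Admissible Signals to All Signals}

\subsection{Spread Measures}

Let $T:=\sqrt N$. A signal $\x\in\CC^N$ is regarded as a $T$-periodic function on
$T^{-1}\ZZ$, and $\ddom:=T^{-1}\ZZ\cap(-T/2,T/2]$ is one period. As in
\cite{Nam}, for $\x\ne0$ we set
\[
 \hat\x(k):=\frac1{\sqrt N}\sum_{j\in\ddom}\x(j)e^{-2\pi ijk},\qquad
 v_\x:=\min_{a\in\RR}\frac1{\norm\x_2^2}
 \sum_{j\in\ddom}\dist(j-a,T\ZZ)^2\,|\x(j)|^2 .
\]
A minimizing $a$ is called a \emph{mean} of $\x$. The \emph{discrete Gaussians}
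are
\[
 \g_{a,b,c}(j):=\sum_{l\in T\ZZ}e^{2\pi ib(j+l-a)}e^{-\pi(j+l-a)^2/c}.
\]
We also need the \emph{floor} of $\x$, which compares its weakest sample with the
average one:
\[
 \rho_\x:=\frac{N\min_j|\x(j)|^2}{\norm\x_2^2}\in[0,1].
\]

\subsection{The Admissible Class}

Let $N$ be even. A function $f\in L_2(\RR)$ is \emph{$(N,\epsilon)$-localized} if
$|f(t)|\le\epsilon/t^2$ for $|t|\ge T/2$. If this holds for $f$, $f'$, $\hat f$
and $\hat f'$, the signal
\[
 \x_f(j):=N^{-1/4}\sum_{l\in T\ZZ}f(j+l)
\]
is called admissible. We normalize $\norm f_2=1$, since otherwise $\epsilon$
could be made arbitrarily small by scaling. The main theorem of \cite{Nam}, given
there with an outline of proof, states that for $\x=\x_f$ the ratio
$\sqrt{v_\x v_{\hat\x}/(v_fv_{\hat f})}$ is within $\sqrt\epsilon$ of $1$, and
concludes that
\begin{equation}\label{eq:nam}
 4\pi\sqrt{v_\x v_{\hat\x}}\ \ge\ 1-\sqrt\epsilon .
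\end{equation}

It is \eqref{eq:nam} that we shall strengthen, because the comparison with $f$
needs further hypotheses. Indeed, let $f$ be proportional to
$e^{-\pi(t-T/3)^2}+e^{-\pi(t+T/3)^2}$ and let $N\to\infty$. Then $\epsilon\to0$,
$v_f\sim N/9$ and $v_{\hat f}\to1/(4\pi)$. Using the centers $T/2$ and $0$, we
find $v_\x\le(1+o(1))N/36$ and $v_{\hat\x}\le1/(4\pi)+o(1)$. The ratio is thus at
most $1/2+o(1)$.

\subsection{Main Results}

\begin{thm}\label{thm:floor}
There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and all nonzero
$\x\in\CC^N$,
\begin{equation}\label{eq:main}
 4\pi\sqrt{v_\x v_{\hat\x}}\ \ge\ 1-\rho_\x-\rho_{\hat\x}.
\end{equation}
Equality holds if and only if $\x$ or $\hat\x$ has exactly one nonzero entry.
\end{thm}

The cases of equality show that neither floor can be given a smaller coefficient.
If $N\ge N_0$ and both $\x$ and $\hat\x$ have a zero, wherever these zeros lie,
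then $v_\x v_{\hat\x}>1/(16\pi^2)$. Admissible signals nearly have such zeros at
$T/2$, and this leads to the following form of \eqref{eq:nam}, in which nothing
is assumed about derivatives.

\begin{cor}\label{cor:adm}
There is an absolute constant $C$ with the following property. Let $N$ be even,
let $\norm f_2=1$, and let $f$ and $\hat f$ be $(N,\epsilon)$-localized. If
$\x=\x_f\ne0$, then
\[
 4\pi\sqrt{v_\x v_{\hat\x}}\ \ge\ 1-C\epsilon^2N^{-3/2}.
\]
Conversely, for all large even $N$ there is an admissible signal, with a constant
$\epsilon=\epsilon_N\to0$, for which
$4\pi\sqrt{v_\x v_{\hat\x}}\le1-16\epsilon^2N^{-3/2}$.
\end{cor}

The second relation involves only the variances. For $v>0$ put
\[
 s_1:=\frac N{8v},\quad s_2:=2\pi^2Nv,\quad s:=\min(s_1,s_2),\quad
 D:=\frac8{\sqrt\pi}\Big(\sqrt{s_1}\,e^{-s_1}+\sqrt{s_2}\,e^{-s_2}\Big).
\]
Thus $s_1$ is large when the width $\sqrt v$ is small compared with the period
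$T$, and $s_2$ is large when it is large compared with the step $1/T$.

\begin{thm}\label{thm:curve}
There are absolute constants $C$ and $s_0$ such that the following hold for all
$N$ and all $v>0$.
\begin{enumerate}
\item[(i)] Every nonzero $\x\in\CC^N$ with $v_\x=v$ satisfies
\[
 16\pi^2v_\x v_{\hat\x}\ \ge\ 1-(1+C/s)D .
\]
\item[(ii)] If $s\ge s_0$, there is a discrete Gaussian $\g=\g_{0,0,c}$ with
$v_\g=v$ and
\[
 16\pi^2v_\g v_{\hat\g}\ \le\ 1-(1-C/s)D .
\]
\item[(iii)] If $s\ge s_0$, $\norm\x_2=1$, $v_\x=v$, and $a,b$ are means of
$\x,\hat\x$, then the right-hand side in (i) may be increased by
$\frac12\dist(\x,\CC\,\g_{a,b,4\pi v})^2$.
\end{enumerate}
\end{thm}

We prove Theorem~\ref{thm:curve} first. The discrete Gaussian is an approximate
ground state of a finite oscillator, and a spectral gap turns this into a lower
bound, as in Temple's method \cite{Temple}. For Theorem~\ref{thm:floor} we then
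show that lowering one sample in each domain costs more energy than the
periodization has gained. This suffices when $v_\x$ and $v_{\hat\x}$ are
comparable. Otherwise we interpolate the signal and use a version of
\eqref{eq:judge}. The interpolant lacks high frequencies, and the resulting slack
pays for the sampling error.

\section{Near Optimality of the Discrete Gaussians}

\subsection{A Change of Variables}

Fix $a,b\in\RR$ and $c>0$, and put
\[
 y=\sqrt{2\pi/c}\,(j-a),\quad \eta=\sqrt{2\pi c}\,(k-b),\quad
 \ell=\sqrt{\pi N/(2c)},\quad m=\sqrt{\pi Nc/2}.
\]
The variables $y$ and $\eta$ run through grids $\Y$ and $\hat\Y$ with steps
$h=\pi/m$ and $\hat h=\pi/\ell$. The periods become $2\ell$ and $2m$, and
$\ell m=\pi N/2$. We represent $\x$ by
\[
 x(y)=h^{-1/2}e^{-2\pi ib(j-a)}\x(j),\qquad
 \hat x(\eta)=\hat h^{-1/2}e^{2\pi iak}\hat\x(k).
\]
Then $x(y+2\ell)=e^{i\theta_1}x(y)$ and $\hat x(\eta+2m)=e^{i\theta_2}\hat x(\eta)$,
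where $\theta_1=-2\pi bT$ and $\theta_2=2\pi aT$. Also
$e^{2i\ell\eta}=e^{i\theta_1}$ for $\eta\in\hat\Y$. With sums over one period,
\[
 \hat x(\eta)=\frac h{\sqrt{2\pi}}\sum_yx(y)e^{-i\eta y},\quad
 x(y)=\frac{\hat h}{\sqrt{2\pi}}\sum_\eta\hat x(\eta)e^{i\eta y},\quad
 \ip xw:=h\sum_y\bar xw=\hat h\sum_\eta\bar{\hat x}\hat w ,
\]
and $\norm x=\norm\x_2$. Let $V(y)=\dist(y,2\ell\ZZ)^2$ act by multiplication on
$x$, and let $W(\eta)=\dist(\eta,2m\ZZ)^2$ act by multiplication on $\hat x$.
Define
\[
 K:=V+W-1,\qquad q(x):=\ip x{Kx}.
\]
If $\norm x=1$, then
\begin{equation}\label{eq:qv}
 q(x)\ \ge\ \frac{2\pi}c\,v_\x+2\pi c\,v_{\hat\x}-1,
 \quad\text{with equality if $a,b$ are means of $\x,\hat\x$.}
\end{equation}

Replacing $(\x,a,b,c)$ by $(\hat\x,b,-a,1/c)$ preserves $q$ and exchanges $\ell$
and $m$, and $\hat\g_{a,b,c}$ is a multiple of $\g_{b,-a,1/c}$. \emph{We may
therefore assume $\ell\le m$.} Constants are absolute unless stated otherwise.
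``Large $\ell$'' means larger than an absolute constant, and $o(1)$ denotes a
quantity that tends to $0$ as $\ell\to\infty$, uniformly in everything else. We
use the elementary quadrature bounds
\begin{equation}\label{eq:quad}
 \Big|h\sum F-\int F\Big|\ \le\ \min\{h\TV(F),\ h^2\TV(F')\}
\end{equation}
for continuous, piecewise smooth $F$, either integrable on $\RR$ or periodic and
summed over a period. Here $\TV$ is the total variation.

\subsection{The Energy of the Gaussian}

For a rapidly decreasing $f$ let
\[
 \Pi f(y)=\sum_{n\in\ZZ}e^{in\theta_1}f(y-2n\ell),\qquad
 \hat\Pi f(\eta)=\sum_{n\in\ZZ}e^{in\theta_2}f(\eta-2nm).
\]
If $f$ is a Schwartz function, Poisson summation shows that the transform of
$\Pi f|_\Y$ is $\hat\Pi\mathcal Ff$, where
$\mathcal Ff(\eta)=(2\pi)^{-1/2}\int f(y)e^{-i\eta y}dy$. Put
\[
 \varphi(y)=\pi^{-1/4}e^{-y^2/2},\qquad\Phi=\Pi\varphi,\qquad g=\Phi|_\Y .
\]
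Then $g$ represents a multiple of $\g_{a,b,c}$, and $\hat g=\hat\Pi\varphi$. Let
$r=(V-y^2)\varphi$ and $R=\Pi r$, and let $\tilde R$ be the signal whose
transform is $\hat\Pi((W-\eta^2)\varphi)$. Since
$-\varphi''+y^2\varphi=\varphi$, we have
\begin{equation}\label{eq:res}
 -\Phi''+(V-1)\Phi=R\ \text{ on }\RR,\qquad Kg=R+\tilde R\ \text{ on }\Y .
\end{equation}
Finally, set
\[
 \Delta_1=\frac4{\sqrt\pi}\,\ell e^{-\ell^2},\quad
 \Delta_2=\frac4{\sqrt\pi}\,me^{-m^2},\quad \Delta=\Delta_1+\Delta_2,\quad
 \gamma=\frac{\Delta_1\cos\theta_1+\Delta_2\cos\theta_2}\Delta\in[-1,1].
\]

\begin{lem}\label{lem:gauss}
For large $\ell$,
\[
 \norm g^2=1+O(e^{-\ell^2}),\qquad \norm{Kg}^2=O(\ell^{-2}\Delta),\qquad
 q(g)=-\big(\gamma+O(\ell^{-2})\big)\Delta .
\]
\end{lem}

\begin{IEEEproof}
Unfolding the periodization gives $\ip g{\Pi f}=h\sum_{y\in\Y}\bar\Phi f$ and
$\int_{-\ell}^\ell\bar\Phi\,\Pi f=\int_\RR\bar\Phi f$. In particular,
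\[
 \norm g^2=\sum_ne^{-in\theta_1}e^{-n^2\ell^2}\cdot
 \frac h{\sqrt\pi}\sum_{y\in\Y}e^{-(y-n\ell)^2}.
\]
The last factor is $1+O(e^{-m^2})$ by Poisson summation. This proves the first
claim.

The function $r$ vanishes on $[-\ell,\ell]$. For $|y|=\ell+u$ with $u>0$ we have
$0\le y^2-V\le4\ell u+u^2$, $|(y^2-V)'|\le4(\ell+u)$ and
$\varphi(y)=\varphi(\ell)e^{-\ell u-u^2/2}$. Hence
$|r|+|r'|/\ell\le Ce^{-\ell^2/2-\ell u/2}$, and summing over translates gives
\begin{equation}\label{eq:R}
 |R(y)|+|R'(y)|/\ell\ \le\ Ce^{-\ell^2/2}e^{-\ell(\ell-|y|)/2},\qquad|y|\le\ell .
\end{equation}
So the discrete norms satisfy $\norm R^2\le C(h+1/\ell)e^{-\ell^2}\le C\Delta_1/\ell^2$
and, in the same way, $\norm{\tilde R}^2\le C(\hat h+1/m)e^{-m^2}\le C\Delta_2/\ell^2$.
This proves the second claim.

For $0\le u\le2\ell$ we have $y^2-V=4\ell u$. Keeping the translates $n=0$ and
$n=\pm1$ of $\Phi$ at $y=\pm(\ell+u)$, we write, for all $u\ge0$,
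\[
 \bar\Phi(y)r(y)=-\Delta_1u\big(e^{\mp i\theta_1}e^{-u^2}+e^{-2\ell u-u^2}\big)
 +\varepsilon(y).
\]
For $\ell\le|y|\le3\ell$, both $\varepsilon$ and $\varepsilon'$ are
$O(\ell^3\varphi(y)\varphi(4\ell-|y|))=O(\ell^3e^{-4\ell^2})$. For $|y|\ge3\ell$
they are $O(|y|^3\varphi(y))$. Thus
$|\varepsilon|+|\varepsilon'|\le Ce^{-2\ell^2-|y|}$. The explicit term, extended
by zero to $[-\ell,\ell]$, has a derivative of total variation $O(\Delta_1)$.
From \eqref{eq:quad} and $\int_0^\infty ue^{-u^2}du=1/2$ we obtain
\begin{equation}\label{eq:gR}
 \ip gR=\int_{-\ell}^\ell\bar\Phi R+O(h^2\Delta_1+he^{-2\ell^2}),\qquad
 \int_{-\ell}^\ell\bar\Phi R=-\big(\cos\theta_1+O(\ell^{-2})\big)\Delta_1 .
\end{equation}
The derivation of \eqref{eq:gR} did not use $\ell\le m$. With
$(m,\hat h,\theta_2)$ in place of $(\ell,h,\theta_1)$ it gives
$\ip g{\tilde R}=-(\cos\theta_2+O(\ell^{-2}))\Delta_2$. The third claim follows
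from \eqref{eq:res}.
\end{IEEEproof}

\subsection{A Spectral Gap}

\begin{lem}\label{lem:gap}
Let $\ell$ be large, and let $x=\beta g+w$ with $\beta\in\CC$ and $w\perp g$.
Then
\[
 q(w)\ge\tfrac12\norm w^2,\qquad
 q(x)\ge-(1+C\ell^{-2})\Delta\norm x^2+\tfrac14\norm w^2 .
\]
\end{lem}

\begin{IEEEproof}
Let $\lambda_0\le\lambda_1$ be the two lowest eigenvalues of $K$. The
Golden--Thompson inequality \cite{Golden,Thompson} states that
$\tr e^{A+B}\le\tr(e^Ae^B)$ for Hermitian matrices. All entries of the DFT matrix
have modulus $N^{-1/2}$, and $Nh\hat h=2\pi$. Therefore
\[
 \tr e^{-K}\le\frac eN\sum_ye^{-V(y)}\sum_\eta e^{-W(\eta)}
 \le\frac{e\pi+o(1)}{Nh\hat h}=\frac e2+o(1).
\]
Lemma~\ref{lem:gauss} gives $\lambda_0\le o(1)$, so
$e^{-\lambda_1}\le e/2-1+o(1)$. Since $e/2-1<0.36<1/e$, we get $\lambda_1\ge1$.

Let $\psi$ be a unit eigenvector for $\lambda_0$. The component of $g$ orthogonal
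to $\psi$ has norm at most $\norm{Kg}=o(1)$, so $|\ip\psi w|\le o(1)\norm w$. As
$\lambda_0\ge-1$, it follows that
$q(w)\ge\norm w^2-2|\ip\psi w|^2\ge\frac12\norm w^2$. Next,
\begin{equation}\label{eq:expand}
 q(x)=|\beta|^2q(g)+2\re\big(\bar\beta\ip{Kg}w\big)+q(w).
\end{equation}
The middle term has modulus at most $4|\beta|^2\norm{Kg}^2+\frac14\norm w^2$.
Now use Lemma~\ref{lem:gauss} and $|\beta|\norm g\le\norm x$.
\end{IEEEproof}

For later use we note that, for large $\ell$ and $w\perp g$,
\begin{equation}\label{eq:H1}
 \ip w{(1+V+W)w}=q(w)+2\norm w^2\le5q(w).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:curve}}

Let $\norm\x_2=1$ and $v_\x=v$. Take for $a,b$ means of $\x,\hat\x$, and let
$c=4\pi v$. Then $\{\ell^2,m^2\}=\{s_1,s_2\}$ and $2\Delta=D$, and \eqref{eq:qv}
reads $2q(x)=16\pi^2v_\x v_{\hat\x}-1$. For $s\ge s_0$, parts (i) and (iii) are
therefore Lemma~\ref{lem:gap}. For $s<s_0$ we have $D/s\ge s_0^{-1/2}e^{-s_0}$,
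so (i) is trivial if $C$ is large enough.

For (ii), let $a=b=0$, so that $\gamma=1$, and let $c$ range over the interval
$|c/(4\pi v)-1|\le s^{-2}$. Throughout this interval $2\Delta=(1+O(1/s))D$.
Indeed, a term of $D$ with $s_i\le4s$ changes by a factor $1+O(1/s)$, and a term
with $s_i>4s$ remains $O(e^{-3s})$. Put $\g=\g_{0,0,c}$, $X=2\pi v_\g/c$ and
$Y=2\pi cv_{\hat\g}$. By \eqref{eq:qv} and Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:XY}
 X+Y\le1-(1-C/s)D/2\le1 .
\end{equation}
Now apply Lemma~\ref{lem:gap} to the same signal, with its means as centers and
with the scale $c/t$, where $\frac12\le t\le2$. For large $s$ this gives
$tX+Y/t\ge1-e^{-s/3}$. The choices $t=1$ and $t=1\pm e^{-s/6}$, together with
\eqref{eq:XY}, yield $X+Y=1+O(e^{-s/3})$ and $|X-Y|\le3e^{-s/6}$. Hence
$v_\g=\frac c{4\pi}(1+O(e^{-s/6}))$. Since $v_\g$ is continuous in $c$, some $c$
in our interval gives $v_\g=v$. For this $c$, part (ii) follows from
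$16\pi^2v_\g v_{\hat\g}=4XY\le(X+Y)^2$, \eqref{eq:XY} and $D=O(1/s)$.
\hfill$\blacksquare$

\section{The Cost of a Small Sample}

Fix $z\in\Y\cap[-\ell,\ell]$ and $\zeta\in\hat\Y\cap[-m,m]$, and put
\[
 p(x):=2\ell|x(z)|^2+2m|\hat x(\zeta)|^2 .
\]
If $\norm x=1$ and $z,\zeta$ minimize $|x|,|\hat x|$, then
$p(x)=\rho_\x+\rho_{\hat\x}$. Our aim is to show that $q+p$ is positive definite
for $N\ge N_0$, whatever $a,b,c,z,\zeta$ are.

\subsection{Perturbing the Gaussian}

\begin{lem}\label{lem:point}
Let $\ell$ be large, let $\tau=\frac2\pi\arctan(m/\ell)\in[\frac12,1)$, and let
$\kappa\in\{1,2\}$. For $x=\beta g+w$ with $w\perp g$, put
$\E=|\beta|^2\Delta+q(w)$. Then
\[
 q(x)+\kappa p(x)\ \ge\ \Big(\frac{2-\kappa^{-1}-\tau}4-o(1)\Big)\E .
\]
\end{lem}

\begin{IEEEproof}
Call $z$ \emph{outer} if $\ell-|z|\le\ell^{-1/2}$. Define the signal $\delta_1$
by $\ip{\delta_1}x=\sqrt{2\ell}\,x(z)$ if $z$ is outer, and by
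$\ip{\delta_1}x=\ell^{-1/2}x(z)$ otherwise. Make the same definitions with
$(\hat x,\zeta,m)$ in place of $(x,z,\ell)$ to obtain $\delta_2$. The seminorm
$B(x)=(|\ip{\delta_1}x|^2+|\ip{\delta_2}x|^2)^{1/2}$ satisfies $B(x)^2\le p(x)$.

\emph{Step 1: $B(g)^2\ge(1+\gamma-o(1))\Delta$.}
Let $u=\ell-|z|$. If $z$ is outer, then
$g(z)=\varphi(\ell-u)+e^{\pm i\theta_1}\varphi(\ell+u)+O(e^{-2\ell^2})$, and
\[
 2\ell\,|\varphi(\ell-u)+e^{\pm i\theta_1}\varphi(\ell+u)|^2
 \ge4\ell(1+\cos\theta_1)\varphi(\ell-u)\varphi(\ell+u)
 =(1+\cos\theta_1)e^{-u^2}\Delta_1 .
\]
If $z$ is not outer, then $\varphi(z-2n\ell)\le e^{-2|n|\sqrt\ell}\varphi(z)$ and
$z^2\le\ell^2-\sqrt\ell$, so $|g(z)|^2/\ell\ge2\Delta_1$. In both cases
$|\ip{\delta_1}g|^2\ge(1+\cos\theta_1-o(1))\Delta_1$. The same argument applies
to $\delta_2$.

\emph{Step 2: $B(w)^2\le(\tau+o(1))q(w)$.}
By Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:H1}, we have
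$|w(z)|^2+|\hat w(\zeta)|^2\le Cq(w)$. So a point that is not outer contributes
only $o(1)q(w)$.

Suppose that $z$ is outer, and put $\omega=(\ell^2+W)^{-1}$ and
$G_1=\omega\delta_1$, that is,
$\hat G_1(\eta)=\sqrt{\ell/\pi}\,e^{-i\eta z}\omega(\eta)$. By \eqref{eq:quad},
\[
 \ip{\delta_1}{G_1}=\frac\ell\pi\,\hat h\sum_\eta\omega(\eta)=\tau+O(\ell^{-2}),
 \qquad\norm{G_1}^2\le\ell^{-2}\ip{\delta_1}{G_1}=O(\ell^{-2}).
\]
Let $d(y)=\dist(y-z,2\ell\ZZ)$, so that
$d(y)\le\frac\ell2|1-e^{i\hat h(y-z)}|$. Multiplying $G_1$ by $e^{i\hat h(y-z)}$
replaces $\omega(\eta)$ by $\omega(\eta-\hat h)$ in $\hat G_1$. Since $\sqrt W$ is
$1$-Lipschitz and $\sqrt W\omega\le1/(2\ell)$,
\[
 |\omega(\eta)-\omega(\eta-\hat h)|\le
 \frac{\hat h}{2\ell}\big(\omega(\eta)+\omega(\eta-\hat h)\big).
\]
Hence $\norm{dG_1}\le\frac\pi{2\ell}\norm{G_1}$. As
$0\le\ell^2-V\le2\ell(d+\ell^{-1/2})$, we get
\[
 \norm{\delta_1-KG_1}=\norm{(\ell^2+1-V)G_1}\le(1+\pi+2\sqrt\ell)\norm{G_1}=o(1).
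\]
If $\zeta$ is outer, the same computation for $G_2=(m^2+V)^{-1}\delta_2$ gives
$\ip{\delta_2}{G_2}=1-\tau+o(1)$, $\norm{G_2}=o(1)$ and
$\norm{\delta_2-KG_2}=o(1)$. If both points are outer, then
$|\ip{\delta_2}{G_1}|=\sqrt{2\ell m/\pi}/(\ell^2+\zeta^2)$ and
$|\ip{\delta_1}{G_2}|=\sqrt{2\ell m/\pi}/(m^2+z^2)$ are $O(1/m)$.

Let $\delta=\sum\alpha_i\delta_i$ and $G=\sum\alpha_iG_i$, where the sums run over
the outer points and $\sum|\alpha_i|^2=1$. The operator $K_+=K+2\Delta$ is
nonnegative by Lemma~\ref{lem:gap}. The estimates above give
$\norm{\delta-K_+G}=o(1)$ and, since $1-\tau\le\tau$, also
$\ip G{K_+G}\le\tau+o(1)$. Therefore
\[
 |\ip\delta w|\le\ip G{K_+G}^{1/2}\ip w{K_+w}^{1/2}+o(1)\norm w
 \le(\sqrt\tau+o(1))\sqrt{q(w)} .
\]
Maximizing over the $\alpha_i$ completes this step.

\emph{Step 3: conclusion.}
Put $S=\kappa B(x)^2+q(w)$ and $\lambda=(\kappa^{-1}+\tau)/2<1$. We have
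$|\beta|B(g)\le B(x)+B(w)$, and $B(x)+\sqrt{\tau q(w)}\le\sqrt{2\lambda S}$ by
Cauchy--Schwarz. Steps 1 and 2 thus give
$|\beta|\sqrt{(1+\gamma)\Delta}\le\sqrt{2\lambda S}+o(1)\sqrt\E$. The left-hand
side is at most $\sqrt{2\E}$, so
\begin{equation}\label{eq:S}
 \tfrac{1+\gamma}2|\beta|^2\Delta\le\lambda S+o(1)\E .
\end{equation}
Let $S'=S+\frac{1-\gamma}2|\beta|^2\Delta$. Then $S'\ge q(w)$, and
$S'\ge|\beta|^2\Delta-o(1)\E$ by \eqref{eq:S}. Hence $S'\ge(\frac12-o(1))\E$. By
\eqref{eq:expand} and Lemmas~\ref{lem:gauss} and~\ref{lem:gap},
$q(x)=-\gamma|\beta|^2\Delta+q(w)+o(1)\E$. Using \eqref{eq:S} once more,
\[
 q(x)+\kappa p(x)\ge S'-\tfrac{1+\gamma}2|\beta|^2\Delta-o(1)\E
 \ge(1-\lambda)S'-o(1)\E\ge\Big(\frac{1-\lambda}2-o(1)\Big)\E .
\]
This is the assertion.
\end{IEEEproof}

For $\kappa=1$ the margin $(1-\tau)/4$ disappears as $m/\ell\to\infty$. In that
regime we compare with the circle.

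\subsection{Comparison with the Circle}

From now on integrals are over $[-\ell,\ell]$ unless limits are shown. Put
\[
 Q(F)=\int|F'|^2+(y^2-1)|F|^2,\qquad\norm F_{H^1}^2=\int|F'|^2+|F|^2 .
\]
The first part of the next lemma is an additive form of \eqref{eq:judge} in which
the antipode is replaced by an arbitrary point.

\begin{lem}\label{lem:circle}
Let $\ell>0$, $|z|\le\ell$, and $F\in C^1[-\ell,\ell]$ with
$|F(-\ell)|=|F(\ell)|$. Then $Q(F)+2\ell|F(z)|^2\ge0$. If $\ell\le\ell_0$, then
also $\norm F_{H^1}^2\le C(\ell_0)\big(Q(F)+4\ell|F(z)|^2\big)$.
\end{lem}

\begin{IEEEproof}
Integration by parts gives $A:=\int|F'+yF|^2=Q(F)+2\ell|F(\ell)|^2$. Let
$U=e^{y^2/2}F$, so that $A=\int e^{-y^2}|U'|^2$, and let
$I(y)=\int_0^ye^{t^2}dt$. Cauchy--Schwarz on $[-\ell,z]$ and on $[z,\ell]$ yields
\[
 \big(|U(\ell)|-|U(z)|\big)^2\le JA,\qquad J:=\frac{I(\ell)^2-I(z)^2}{2I(\ell)} .
\]
Since $I(y)/y$ increases for $y>0$,
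\[
 2\ell J=\int_{|z|}^\ell\frac{2\ell I(y)}{I(\ell)}e^{y^2}dy
 \le\int_{|z|}^\ell2ye^{y^2}dy=e^{\ell^2}-e^{z^2}.
\]
For $\kappa\ge1$, apply Cauchy--Schwarz to $|U(\ell)|\le\sqrt{JA}+e^{z^2/2}|F(z)|$
to get
\[
 2\ell|F(\ell)|^2\le e^{-\ell^2}\big(2\ell J+e^{z^2}/\kappa\big)
 \big(A+2\kappa\ell|F(z)|^2\big).
\]
It follows that
\[
 Q(F)+2\kappa\ell|F(z)|^2\ge(1-\kappa^{-1})e^{-\ell^2}\big(A+2\kappa\ell|F(z)|^2\big).
\]
The choice $\kappa=1$ gives the first claim. For the second take $\kappa=2$, and
use $\int|F|^2\le2\ell\max|U|^2\le4\ell\big(e^{\ell^2}|F(z)|^2+2I(\ell)A\big)$ and
$\int|F'|^2\le Q(F)+\int|F|^2$.
\end{IEEEproof}

We extend a signal $w$ to $\RR$ by trigonometric interpolation,
\[
 w(y)=\sum_{\eta\in\hat\Y\cap(-m,m]}w_\eta e^{i\eta y},\qquad
 w_\eta=\frac{\hat h}{\sqrt{2\pi}}\,\hat w(\eta).
\]
Then $w(y+2\ell)=e^{i\theta_1}w(y)$, $\int|w|^2=\norm w^2$ and
$\int|w'|^2=\ip w{Ww}$.

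\begin{lem}\label{lem:interp}
Every signal $w$ satisfies $|q(w)-Q(w)|\le C(1+\ell^2)m^{-2}\norm w_{H^1}^2$.
\end{lem}

\begin{IEEEproof}
The difference is $h\sum V|w|^2-\int V|w|^2$. Expand $|w|^2$ over pairs
$(\eta,\eta')$. The pairs with $|\eta|,|\eta'|>m/2$ make up $|w_{\rm hi}|^2$, where
$w_{\rm hi}$ is the part of $w$ with these frequencies. As $0\le V\le\ell^2$, they
contribute at most $\ell^2\norm{w_{\rm hi}}^2\le4\ell^2m^{-2}\norm w_{H^1}^2$.

For all other pairs, $\nu=\eta-\eta'$ satisfies $|\nu|\le3m/2$. The Fourier
coefficient of $V$ at a nonzero frequency $\xi\in\hat h\ZZ$ has modulus
$2/\xi^2$, and sampling identifies frequencies modulo $2m$. Hence
\[
 \Big|h\sum Ve^{i\nu y}-\int Ve^{i\nu y}\Big|
 \le2\ell\sum_{n\ne0}\frac2{(2nm-\nu)^2}\le\frac{C\ell}{m^2}.
\]
It remains to note that
$(\sum|w_\eta|)^2\le\frac1{2\ell}\norm w_{H^1}^2\sum(1+\eta^2)^{-1}
\le\frac{1+\ell}{2\ell}\norm w_{H^1}^2$.
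\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:floor}}

If $v_\x v_{\hat\x}=0$, then one of $\x,\hat\x$ is a single pulse and the other
has constant modulus. Both sides of \eqref{eq:main} then vanish. Otherwise
normalize $\x$, let $a,b$ be means of $\x,\hat\x$, and take
$c=\sqrt{v_\x/v_{\hat\x}}$. By \eqref{eq:qv},
$q(x)=4\pi\sqrt{v_\x v_{\hat\x}}-1$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
 q(x)+p(x)>0 .
\end{equation}
We shall choose large absolute constants $\ell_0$ and $M\ge2$ first, and $N_0$
afterwards.

If $m\le M\ell$, then $\ell^2\ge\pi N/(2M)$ and $\tau\le\frac2\pi\arctan M<1$. For
large $N$, Lemma~\ref{lem:point} with $\kappa=1$ gives \eqref{eq:goal}.

Assume now that $m>M\ell$, and put $\mu=\ell/(32m)$. There are two cases.
\begin{itemize}
\item \emph{Case I: $\ell\ge\ell_0$.} Write $x=\beta g+w$ with $w\perp g$, and let
$\E=|\beta|^2\Delta+q(w)$. Constants in this case do not depend on $\ell_0$ or $M$.
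\item \emph{Case II: $\ell<\ell_0$.} Put $\beta=0$, $w=x$ and
$\E=\norm w_{H^1}^2$. Constants in this case may depend on $\ell_0$.
\end{itemize}
In both cases $\E>0$. The function $F=\beta\Phi+w$ agrees with $x$ on $\Y$ and
satisfies $F(y+2\ell)=e^{i\theta_1}F(y)$. Moreover
\begin{equation}\label{eq:wE}
 \norm w_{H^1}^2+\int V|w|^2+|\beta|^2\norm R_{H^1}^2\le C\E .
\end{equation}
This is clear in Case II. In Case I it follows from \eqref{eq:H1},
Lemma~\ref{lem:interp} and \eqref{eq:R}.

\emph{Step 1: the sampling error.} We claim that
\begin{equation}\label{eq:err}
 |q(x)-Q(F)|\le C\sigma\E,\qquad
 \sigma:=\begin{cases}\mu^2+m^{-1}&\text{in Case I},\\
 \mu^2+m^{-2}&\text{in Case II}.\end{cases}
\end{equation}
Case II is Lemma~\ref{lem:interp}. In Case I, integrate by parts and use
\eqref{eq:res}. The boundary terms cancel, and
\[
 Q(F)=|\beta|^2\int\bar\Phi R+2\re\Big(\bar\beta\int\bar Rw\Big)+Q(w).
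\]
Compare this with \eqref{eq:expand}, in which $Kg=R+\tilde R$. By \eqref{eq:gR},
$|\ip gR-\int\bar\Phi R|\le Ch\Delta$. By \eqref{eq:quad},
$|\ip Rw-\int\bar Rw|\le h\norm R_{H^1}\norm w_{H^1}$. The proof of
Lemma~\ref{lem:gauss} gives $|\ip g{\tilde R}|+\norm{\tilde R}^2\le C\Delta_2$, and
$\Delta_2\le Cm^{-2}\Delta$ because $m\ge2\ell$. By \eqref{eq:wE}, these terms
contribute $O(\E/m)$ in all. Finally $|q(w)-Q(w)|\le C\mu^2\E$ by
Lemma~\ref{lem:interp}. This proves \eqref{eq:err}.

\emph{Step 2: the gain from the missing frequencies.} Let
\[
 \chi(y)=\frac1N\sum_{\eta\in\hat\Y\cap(m,3m]}e^{i\eta(y-z)} .
\]
Then $\chi(y+2\ell)=e^{i\theta_1}\chi(y)$, $\chi(z)=1$, $\int|\chi|^2=\pi/m$ and
$Q(\chi)\le10\pi m$. The functions $\chi$ and $w$ have no frequency in common. So
the sesquilinear form of $Q$ satisfies, by \eqref{eq:wE},
\[
 |Q(\chi,F)|=\Big|\beta\int\bar\chi R+\int\bar\chi Vw\Big|\le C\ell\sqrt{\E/m}.
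\]
Write $p_1=2\ell|F(z)|^2$, so that $p_1\le p(x)$, and apply
Lemma~\ref{lem:circle} to $F-\mu F(z)\chi$. We obtain
\[
 0\le Q(F)+C\mu^{3/2}\sqrt{p_1\E}+\frac{5\pi}{32}\mu p_1+(1-\mu)^2p_1 .
\]
The second term is at most $\frac14\mu p_1+C\mu^2\E$. Also $5\pi/32<\frac12$ and
$\mu<\frac14$. Hence $Q(F)+(1-\mu)p_1\ge-C\mu^2\E$, and \eqref{eq:err} gives
\begin{equation}\label{eq:less}
 q(x)+(1-\mu)p(x)\ge-C\sigma\E .
\end{equation}

\emph{Step 3: absorbing the error.} There is $c_*>0$ such that
\begin{equation}\label{eq:more}
 q(x)+2p(x)\ge c_*\E .
\end{equation}
In Case I this is Lemma~\ref{lem:point} with $\kappa=2$, and $c_*=1/10$ works if
$\ell_0$ is large. In Case II it follows for large $N$ from
Lemmas~\ref{lem:circle} and~\ref{lem:interp}, since $m^2\ge\pi N/2$, and $c_*$
depends only on $\ell_0$. Adding $\mu$ times \eqref{eq:more} to \eqref{eq:less},
we find
\[
 (1+\mu)\big(q(x)+p(x)\big)\ge\mu\,(c_*-C\sigma/\mu)\,\E .
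\]
In Case I, $\sigma/\mu\le1/M+32/\ell_0$, and we fix $\ell_0$ and $M$ so large that
the right-hand side is positive. In Case II,
$\sigma/\mu\le(\ell_0^2+32)/(\ell m)$, and $\ell m=\pi N/2$. The right-hand side
is then positive for large $N$. This proves \eqref{eq:goal}.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:adm}}

Put $\vartheta=\epsilon N^{-3/4}$. Both $f$ and $\hat f$ are integrable, so we may
take them continuous, and Poisson summation gives $\hat\x=\x_{\hat f}$, as noted
in \cite{Nam}. Since $T/2\in\ddom$ and $\sum_{n\in\ZZ}(n+\frac12)^{-2}=\pi^2$,
both $|\x(T/2)|$ and $|\hat\x(T/2)|$ are at most $\pi^2\vartheta/\sqrt N$. Thus
\begin{equation}\label{eq:floors}
 \rho_\x+\rho_{\hat\x}\le2\pi^4\vartheta^2/\norm\x_2^2 .
\end{equation}

Outside $[-T/2,T/2]$, the functions $f$ and $\hat f$ have $L_2$ norm
$O(\vartheta)$. Inside, each differs from its $T$-periodization by at most
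$\pi^2\epsilon/N$. So the periodization of $f$ has norm $1+O(\vartheta)$ over a
period. By Parseval's identity, this is also the norm of the sequence
$N^{-1/4}\hat f(k)$, $k\in T^{-1}\ZZ$. The part of that sequence outside $\ddom$
has norm $O(\vartheta)$, and the part inside is within $\pi^2\vartheta$ of
$\hat\x$. Hence $\norm\x_2=1+O(\vartheta)$.

For $N\ge N_0$ and small $\vartheta$, the inequality now follows from
\eqref{eq:floors} and Theorem~\ref{thm:floor}. If $\vartheta$ is bounded below by
an absolute constant, the inequality is trivial for large $C$. This covers
$N<N_0$ as well: by \cite{LP}, a unit vector of $L_2(\RR)$ and its transform
cannot both have arbitrarily small norm outside a fixed bounded interval.

For the converse, let $c=\pi\sqrt N$ and $f(t)=(2/c)^{1/4}e^{-\pi t^2/c}$. Then
$\ell^2=\sqrt N/2$, and $\x_f$ is a multiple of $\g_{0,0,c}$. For large $N$, the
functions $t^2f(t)$ and $t^2|f'(t)|$ decrease on $t\ge T/2$ from the common value
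$\epsilon=Nf(T/2)/4$, and the tails of $\hat f$ and $\hat f'$ are smaller. So
$\x_f$ is admissible with this constant, which tends to $0$, and
$\epsilon^2N^{-3/2}=\Delta_1/32$. By \eqref{eq:qv} and Lemma~\ref{lem:gauss},
$4\pi\sqrt{v_\x v_{\hat\x}}\le1+q(g)/\norm g^2\le1-\Delta_1/2$.
\hfill$\blacksquare$

\section{Discussion and Conclusion}

For the design of windows, Theorem~\ref{thm:curve} means that little can be
gained by leaving the Gaussian family. When $s\ge s_0$, no signal with the same
time variance improves on the uncertainty product of the discrete Gaussian in
part (ii) by more than $O(s^{-1/2}e^{-s})$. If time and frequency are weighted
equally, Lemmas~\ref{lem:gauss} and~\ref{lem:gap} with $c=1$ give
\[
 2\pi\min_{\x\ne0}\,(v_\x+v_{\hat\x})
 =1-\big(1+O(1/N)\big)\,4\sqrt{2N}\,e^{-\pi N/2}.
\]
For odd $N$ the same expansion holds for the minimal sum of variances considered
in \cite{TLVS}. That sum is at least $2\pi(v_\x+v_{\hat\x})$ for every signal, and
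at most $1+q(g)/\norm g^2$ for $\g_{0,0,1}$.

Theorem~\ref{thm:floor} shows how little of admissibility is needed. A long
signal can violate Heisenberg's inequality only if it, or its transform, has no
zero at all, and the violation is at most the sum of the two floors.

We have not computed the constants $N_0$, $s_0$ and $C$, and we do not know
whether \eqref{eq:main} holds for every $N$. Theorem~\ref{thm:curve} also does not
determine the optimal trade-off for $s<s_0$, that is, for windows whose width is
comparable to the sampling step or to the period.

\end{document}
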